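# False Dips in Inlier Rate Estimation: A Three-Quarters Law under Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Inlier rate estimation (IRE), due to Litman, Korman, Bronstein and Avidan, selects the rate $p$ that minimizes the volume $V_\delta(p)$ of transformations whose $p$-quantile error is within $\delta$ of the best. They showed that a planted model makes this curve dip. We ask the converse: how deep can it dip, and at how many rates, when no model is assumed?

We consider Euclidean errors in the plane, any smooth family with $\eta$ degrees of freedom, bounded conditional densities for the target points, and rates whose optimum is interior to the family. The volume is then always at least of order $\delta^\eta$. If the densities have bounded variation, we prove that $V_\delta(p)\ge\delta^{3\eta/4+o(1)}$ for almost every $p$. The exponent $3/4$ is optimal: it is attained on a whole interval of rates by rotations, and by Euclidean motions with a small translation range. Under bounded variation and a mild growth condition on the rate, dips to a fixed multiple of $\delta^\eta$ occur near only boundedly many rates, and one that persists as $\delta\to0$ certifies a jump of the density. Without bounded variation, a single resolution can be fooled at a constant fraction of the rates, but almost every rate dips that deep at only a vanishing fraction of the dyadic resolutions. The main tool is Wolff's Kakeya theorem for circles. These bounds fail if errors are measured in the maximum norm.

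## 1. Introduction

Fitting a transformation to point matches requires deciding how many of the matches to trust. The IRE method [9] reads this number off the data. For each candidate rate $p$ it measures the volume $V_\delta(p)$ of nearly optimal transformations, and it returns the rate at which this volume is smallest.

Two regimes are easy to recognize. Suppose the inliers fill a disc uniformly, as in [9]. At the true rate, displacing the disc by $h$ loses matches in proportion to $h$, while enlarging it by $\delta$ gains matches in proportion to $\delta$. The volume is of order $\delta^2$, which is $\delta^\eta$ for the $\eta=2$ degrees of freedom (DoF) of a translation. At a smooth nondegenerate optimum, the loss is of order $h^2$ and the volume is of order $\delta^{\eta/2}$.

Real outliers, however, have structure of their own. They come from repeated patterns, occlusions and secondary motions, and their distribution can have many edges. Since IRE compares all rates, it is useful only if such structure cannot make many of them look like the true one. This work determines how far it can go.

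As a geometric metaphor, think of covering as much as possible of a layer of sand with a lid of a given size. The lid is held firmly in place when its rim runs along an edge of the layer. Square lids of every size can be pushed into the same corner, so one corner can hold them all. Round lids of different radii cannot share an arc, but they can nearly do so. A circle that osculates an edge stays within $h$ of it along a length $h^{1/3}$, so moving it by $h$ costs $h^{4/3}$. A single spiral has osculating circles of every radius in an interval. Balancing $h^{4/3}$ against $\delta$ gives $h=\delta^{3/4}$. We show that, for almost every size of lid, no arrangement of edges of finite total variation achieves a better exponent.

### 1.1. Prior work

**Threshold-free model fitting** Litman *et al.* [9] prove that $V_\delta$ has a local minimum at the true rate, for translations with uniform inliers and outliers and a range of parameters. They conjecture the same for more general settings. Both statements lead from a model to a dip, whereas ours start from the dip. Other methods test a consensus set against a uniform background [13, 10], estimate a noise scale [4], or integrate the scale out of a Gaussian–uniform mixture [11]. They rely on a prescribed law for the inliers or the outliers. We know of no earlier lower bound on $V_\delta$, beyond the trivial one, that holds without such a law.

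**Quantile estimators** Minimizing a quantile of the errors goes back to least median of squares [12]. Its classical asymptotic theory [7] fixes one rate and assumes that the population criterion is quadratic at its optimum. This is the $\delta^{\eta/2}$ regime. Our example in Section 4.1 shows that, for a piecewise constant density, this assumption can fail on an entire interval of rates.

**Kakeya problems for circles** A set of zero area can contain a circle of every radius [2, 8]. The rims of the optimal discs could therefore all lie in a tiny region, which is the main obstacle to our bounds. We overcome it with Wolff's maximal theorem [14]. We also use a John–Nirenberg argument [6], and our extremal example rests on the nesting of osculating circles, known as the Tait–Kneser theorem [5]. These tools are classical, and we claim only their consequences for $V_\delta$.

### 1.2. Contributions

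We work with bounded conditional densities, smooth families and interior optima, as defined in Section 2. Our main contribution is the three-quarters law for densities of bounded variation (Proposition 1), together with a matching example (Proposition 4). It separates a dip of order $\delta^\eta$ from almost every other rate by a factor $\delta^{-\eta/4+o(1)}$.

We also prove a converse to the analysis in [9]. Under bounded variation, deep dips at regular rates are few, and persistent ones mark jumps of the density (Proposition 2). Finally, we drop bounded variation and bound the set of regular rates that dip at many resolutions (Proposition 3).

## 2. Method

Our approach is to show that a small volume forces the density to oscillate along the rim of the optimal discs, and then to bound how many rims can carry that much oscillation.

**Preliminary definitions** A match is a pair $(x,y)$. The source point $x$ has an arbitrary distribution, and $\mathbb E$ denotes expectation over it. Given $x$, the target $y\in\mathbb R^2$ has a density $f_x\le M$, jointly measurable and supported in the disc $B(0,R_0)$. There is no division into inliers and outliers. We write

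$$\Lambda=\mathbb E\,|Df_x|(\mathbb R^2)$$

for the mean total variation, and speak of *bounded variation* when $\Lambda<\infty$. This covers piecewise smooth densities whose gradients, jumps and total edge lengths are uniformly bounded.

The transformations are $t_\theta$, with $\theta$ in a compact set $\Theta\subset\mathbb R^\eta$. For each $x$, the map $\theta\mapsto t_\theta(x)$ is $C^2$, and its value and first two derivatives are bounded by $L\ge1$. This includes bounded ranges of translations, Euclidean motions, similarities and affinities, and of homographies that keep the source image away from infinity.

Following [9], put

$$p_\theta(r)=\mathbb E\int_{B(t_\theta(x),r)}f_x,\qquad p_{\max}(r)=\max_{\theta\in\Theta}p_\theta(r),\qquad r_{\min}(p)=\min\{r:p_{\max}(r)\ge p\},$$

$$\Omega_\delta(p)=\{\theta\in\Theta:p_\theta(r_{\min}(p)+\delta)\ge p\},\qquad V_\delta(p)=|\Omega_\delta(p)|.$$

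Here $|\cdot|$ is Lebesgue measure. Using a normalized Haar measure on a bounded coordinate patch changes only constants.

The boundary of $\Theta$ can pin the optimum regardless of the data, so we exclude this case. Fix $p_0,\rho_0>0$. Let $J$ be the set of rates $p\in[p_0,1]$ that have an optimal parameter $\theta(p)\in\Omega_0(p)$ whose closed $\rho_0$-ball lies in $\Theta$. Unless stated otherwise, $c,C,c_0,h_0,\delta_0$ are positive constants depending only on $\eta,M,R_0,L,p_0,\rho_0$.

For $p\in J$, the radius $r_{\min}(p)$ lies in $[r_0,R]$, where $r_0=\sqrt{p_0/(\pi M)}$ and $R=R_0+L$. The function $p_{\max}$ is $C$-Lipschitz and $p_{\max}(r_{\min}(p))=p$. Hence, to bound the measure of a set of rates, it suffices to bound the measure of their radii.

### 2.1. Dips and regular rates

Define $a$ so that a ball of radius $1/L$ in $\mathbb R^\eta$ has volume $2a^\eta$. Enlarging $L$, we may assume $a\le1$. By the triangle inequality, $\Omega_\delta(p)$ contains the ball of radius $\delta/L$ around $\theta(p)$. Thus

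$$V_\delta(p)\ge2(a\delta)^\eta\qquad(p\in J,\ \delta\le\delta_0).\tag{1}$$

For $K\ge1$, we call $p$ a *$K$-dip at resolution $\delta$* if $V_\delta(p)\le(K\delta)^\eta$.

For $0<\lambda\le1$, we call $p$ *$\lambda$-regular* if, with $r=r_{\min}(p)$,

$$p_{\max}(r-s)\le p-\lambda s\qquad\text{for all }0<s\le r.\tag{2}$$

In words, shrinking the radius costs matches. A background of density $m_0$ on all the discs involved guarantees (2) with $\lambda=\min(1,\pi m_0r_0)$. Even without a background,

$$|\{p:\ p\text{ is not }\lambda\text{-regular}\}|\le C\lambda.\tag{3}$$

Indeed, if (2) fails, then $p'=p_{\max}(r-s)<p$ satisfies $r_{\min}(p)-r_{\min}(p')\ge s>(p-p')/\lambda$. The Hardy–Littlewood weak-type inequality, applied to the measure $dr_{\min}$ of mass at most $R$, now gives (3).

### 2.2. Comparing three discs

Let $A(z,r,\tau)$ be the annulus of points within $\tau$ of the circle $\partial B(z,r)$. We measure the local oscillation of a function $g$ by

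$$o_sg(y)=\operatorname*{avg}_{v,v'\in B(y,s)}|g(v)-g(v')|.$$

For a closed set $U$,

$$\int_U o_sg\le2s\,|Dg|\big(U+\bar B(0,s)\big).\tag{4}$$

For smooth $g$ this follows by integrating the gradient along the segment from $v$ to $v'$. The general case follows by mollification.

**Lemma 1.** *Let $0\le g\le M$, $r\in[r_0,R]$, and $0<\sigma,\tau\le h\le h_0$. Let $\|w_\pm\|\le h$ and $\|w_++w_-\|\le h^2$. Then*

$$\Big|\int_{B(z+w_+,\,r+\sigma)}g+\int_{B(z+w_-,\,r-\sigma)}g-2\int_{B(z,r)}g\Big|\le Ch\operatorname*{avg}_{A(z,r,\tau)}o_{5h}g+Ch^2.$$

*Proof.* Write the left side as $|\int g\Psi|$, where $\Psi$ is the signed sum of the three indicators. Then $|\Psi|\le2$, and $\Psi$ vanishes outside $A(z,r,2h)$.

The ray from $z$ in direction $e$ leaves the two displaced discs at distances

$$\rho_\pm=w_\pm\cdot e+\sqrt{(r\pm\sigma)^2-\|w_\pm\|^2+(w_\pm\cdot e)^2}=r\pm\sigma+w_\pm\cdot e+O(h^2).$$

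The first-order terms cancel in the sum, so along each ray

$$\int\Psi\,\rho\,d\rho=\tfrac12(\rho_+^2+\rho_-^2-2r^2)=O(h^2).$$

Cut $A(z,r,2h)$ into $n=\lceil2\pi(r+2h)/h\rceil$ congruent sectors. Each sector $S$ has diameter at most $5h$ and area comparable to $h^2$. If $g_S$ is the mean of $g$ on $S$, then

$$\Big|\int_Sg\Psi\Big|\le2\int_S|g-g_S|+M\Big|\int_S\Psi\Big|\le Ch^2\inf_{y\in S}o_{5h}g(y)+\frac{Ch^2}{n}.$$

The last step uses $S\subset B(y,5h)$ for every $y\in S$. Each sector contains a $1/n$ share of $A(z,r,\tau)$, so the infima sum to at most $n$ times the average in the statement. Since $n\le C/h$, the lemma follows. □

### 2.3. Circles of different radii

Let $\mathcal M_\tau g(r)=\sup_z\operatorname{avg}_{A(z,r,\tau)}|g|$. Wolff's theorem [14] (see also [15, eq. (2)]) states that for every $\epsilon>0$ and $0<\tau\le h_0$,

$$\int_{r_0}^R(\mathcal M_\tau g)^3\,dr\le C_\epsilon\,\tau^{-\epsilon}\int_{\mathbb R^2}|g|^3.\tag{5}$$

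It is usually stated for radii in $[1/2,1]$, and (5) follows by rescaling. The supremum is over all centers, so we will not need to know how the optimal transformation depends on the rate.

## 3. Theoretic Justification

In this section we first pass from volumes to oscillation. We then count the rates at which that oscillation can occur.

### 3.1. A small volume forces oscillation

Fix a smooth probability density $\chi$ supported in the unit disc. Write $f^s$ for the convolution of $f$ with $s^{-2}\chi(\cdot/s)$, and set $f^0=f$.

**Lemma 2.** *Let $p\in J$ be $\lambda$-regular, with $r=r_{\min}(p)$ and $\theta=\theta(p)$. Suppose that $\delta\le h\le h_0$, $h^2\le c_0\lambda\delta$, and $V_\delta(p)\le(ah)^\eta$. Then for all $0<\tau\le h$ and $0\le s\le c_0\lambda\delta$,*

$$\mathbb E\operatorname*{avg}_{A(t_\theta(x),r,\tau)}o_{5h}f_x^s\ \ge\ c\,\frac{\lambda\delta}{h}.\tag{6}$$

*Proof.* The ball of radius $h/L$ around $\theta$ lies in $\Theta$ and has volume $2(ah)^\eta$. It therefore contains a point $\theta+u\notin\Omega_\delta(p)$, which means that $p_{\theta+u}(r+\delta)<p$. Regularity gives $p_{\theta-u}(r-\delta)\le p-\lambda\delta$. Since $p_\theta(r)=p$,

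$$p_{\theta+u}(r+\delta)+p_{\theta-u}(r-\delta)-2p_\theta(r)<-\lambda\delta.\tag{7}$$

Replacing $f_x$ by $f_x^s$ changes the mass of each disc by at most $Cs$. By Taylor's theorem, the displacements $w_\pm=t_{\theta\pm u}(x)-t_\theta(x)$ satisfy the hypotheses of Lemma 1. Applying that lemma for each $x$, with $\sigma=\delta$, gives

$$\lambda\delta\le Ch\,\mathbb E\operatorname*{avg}_{A(t_\theta(x),r,\tau)}o_{5h}f_x^s+Ch^2+Cs.$$

For $c_0$ small enough, the last two terms sum to at most $\lambda\delta/2$. □

### 3.2. The three-quarters law

We can now state the main result. It requires no regularity of the rate.

**Proposition 1.** *Suppose $\Lambda<\infty$. For every $\epsilon>0$, $\delta\le\delta_0$ and $h>0$,*

$$|\{p\in J:V_\delta(p)\le h^\eta\}|\le C_\epsilon(1+\Lambda)\,\frac{h}{\delta^{3/4+\epsilon}}.\tag{8}$$

*Consequently, for almost every $p\in J$ and every $\epsilon>0$, we have $V_\delta(p)\ge\delta^{3\eta/4+\epsilon}$ for all sufficiently small $\delta$.*

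*Proof.* It suffices to bound the set where $V_\delta(p)\le(ah)^\eta$. By (1) this set is empty if $h<\delta$, and the bound is trivial if $h>\delta^{3/4}$. In the remaining range put

$$\lambda=h\delta^{-3/4}\le1.$$

By (3), the rates that are not $\lambda$-regular have measure at most $Ch\delta^{-3/4}$.

The condition $h^2\le c_0\lambda\delta$ reads $h\le c_0\delta^{1/4}$, which holds for $\delta\le\delta_0$. So Lemma 2, with $\tau=h$ and $s=0$, applies to every $\lambda$-regular rate in our set. Its radius $r$ satisfies

$$G(r):=\mathbb E\,\mathcal M_h(o_{5h}f_x)(r)\ge c\lambda\delta/h=c\,\delta^{1/4}.$$

On the other hand, $o_{5h}f_x\le M$. Jensen's inequality, (5) and (4) give

$$\int_{r_0}^RG^3\le C_\epsilon h^{-\epsilon}M^2\,\mathbb E\int o_{5h}f_x\le C_\epsilon\,\delta^{-\epsilon}\Lambda h.$$

By Markov's inequality, the radii in question have measure at most $C_\epsilon\Lambda h\delta^{-3/4-\epsilon}$. This proves (8).

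For the second claim, take $\delta=2^{-j}$ and $h=\delta^{3/4+2\epsilon}$. The bounds (8) are summable in $j$. Apply the Borel–Cantelli lemma, use the monotonicity of $V_\delta$ in $\delta$, and let $\epsilon$ tend to zero along a sequence. □

### 3.3. Deep dips are few, and they mark edges

At the full depth $\delta^\eta$, a bound on measure can be improved to a bound on number.

**Proposition 2.** *Suppose $\Lambda<\infty$, and fix $\lambda$ and $K$.*

*(a) There are $\delta_1,C_1>0$, depending also on $\Lambda,\lambda,K$, with the following property. For every $\delta\le\delta_1$, the $\lambda$-regular $K$-dips in $J$ at resolution $\delta$ are covered by at most $C\Lambda K/\lambda$ intervals of length $C_1\delta$.*

*(b) If a $\lambda$-regular $p\in J$ is a $K$-dip at arbitrarily fine resolutions, then*

$$\mathbb E\,|Df_x|\big(\partial B(t_{\theta(p)}(x),r_{\min}(p))\big)\ge c\lambda/K.\tag{9}$$

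The variation of $f_x$ on a circle is the integral along it of the absolute difference between the inner and outer traces [1, Ch. 3]. So (9) says that the density jumps across the rim of the optimal disc, for a set of source points of positive probability.

*Proof.* Put $h=K\delta/a$ and $A_p^x=A(t_{\theta(p)}(x),r_{\min}(p),h)$. This annulus has area at least $ch$. For small $\delta$, Lemma 2 shows that every $\lambda$-regular $K$-dip satisfies

$$\mathbb E\int_{A_p^x}o_{5h}f_x\ge c_1\lambda h/K,\tag{10}$$

where $c_1$ is independent of $\Lambda,\lambda,K$.

For (b), bound the left side of (10) by (4). This gives

$$\mathbb E\,|Df_x|\big(A(t_{\theta(p)}(x),r_{\min}(p),6h)\big)\ge c_1\lambda/(10K).$$

Let $h\to0$ along the given resolutions and use dominated convergence.

For (a), we first bound the overlap of two annuli $A(z,r,h)$ and $A(z',r',h)$ with $|r-r'|\ge Dh$, where $D\ge4$. If they meet, then $d=\|z-z'\|\ge Dh/2$. A point with polar coordinates $(\rho,\phi)$ about $z$, with $\phi$ measured from the direction of $z'$, has squared distance $\rho^2+d^2-2\rho d\cos\phi$ from $z'$. For fixed $\rho$, lying in the second annulus confines $\cos\phi$ to an interval of length $Ch/d\le C/D$. This confines $\phi$ to a set of measure $CD^{-1/2}$. The overlap thus has area at most $ChD^{-1/2}$.

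Suppose now that $m$ of the dips have pairwise $Dh$-separated radii. Sum (10) over them. A point lying in $k$ of the annuli is counted $k\le1+\binom k2$ times. By (4) and the overlap bound,

$$m\,c_1\lambda h/K\le10\Lambda h+Cm^2hD^{-1/2}.$$

This is impossible if $m=\lceil11\Lambda K/(c_1\lambda)\rceil$ and $D$ is so large that $Cm^2D^{-1/2}<\Lambda$. A maximal separated family therefore has fewer than $m$ members. The radius of every dip is within $Dh$ of one of theirs, and the Lipschitz bound on $p_{\max}$ completes the proof. □

In particular, if any rate is a $K$-dip, then so is the minimizer of $V_\delta$. When that minimizer is interior and $\lambda$-regular, it lies in one of these few intervals.

### 3.4. Arbitrary bounded densities

Without bounded variation, the density may oscillate everywhere at a chosen scale. It cannot do so at many scales at once, except on a very small set.

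**Proposition 3.** *Allow $\Lambda=\infty$, and fix $\lambda$, $K$ and $\kappa\in(0,1]$. There are $C_2,c_2>0$, depending also on $\lambda,K,\kappa$, such that for every $N$,*

$$\big|\{p\in J:\ p\text{ is }\lambda\text{-regular and is a }K\text{-dip at }\ge\kappa N\text{ of the resolutions }2^{-1},\dots,2^{-N}\}\big|\le C_22^{-c_2N}.$$

*Consequently, for almost every $p\in J$ and every $K$, the integers $j$ for which $p$ is a $K$-dip at resolution $2^{-j}$ have density zero.*

*Proof.* In this proof, constants may depend on $\lambda,K,\kappa$. Put

$$h_j=2^{-j}K/a,\qquad s_j=c_0\lambda2^{-j},\qquad g_j^x=o_{5h_j}f_x^{s_j}.$$

Choose $j_0$ so that the size conditions of Lemma 2 hold for all $j\ge j_0$. We may assume $N\ge2j_0/\kappa$. Let $S_x=\sum_{j=j_0}^Ng_j^x\le MN$.

Take a rate $p$ in the set under consideration. Apply Lemma 2 at each of its dip resolutions with $j\ge j_0$, always with $\tau=2^{-N}$. The annulus is then the same for all $j$, and summing gives

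$$\mathbb E\operatorname*{avg}_{A(t_{\theta(p)}(x),\,r_{\min}(p),\,2^{-N})}S_x\ge2\mu N$$

for a constant $\mu>0$. With $Z_x=\{S_x>\mu N\}$, it follows that

$$\mathbb E\,\mathcal M_{2^{-N}}\mathbf 1_{Z_x}(r_{\min}(p))\ge\mu/M.\tag{11}$$

We claim that, uniformly in $x$,

$$|Z_x|\le C2^{-c'N}\quad\text{for some }c'>0.\tag{12}$$

Given the claim, Jensen's inequality and (5) with $\epsilon=c'/2$ show that the radii satisfying (11) have measure at most $C2^{-c'N/2}$, as required.

To prove (12), we drop $x$ from the notation. For a dyadic square $Q$ of side $2^{-j}$, with $j_0\le j\le N$, put $\omega_Q=\sup_Qg_j^2$. The Poincaré and Cauchy–Schwarz inequalities give

$$\omega_Q|Q|\le C\int_{\tilde Q}\|s_j\nabla f^{s_j}\|^2,$$

where $\tilde Q$ is a concentric dilate of $Q$ by a fixed factor. Here we used that $h_j$, $s_j$ and $2^{-j}$ are comparable.

Fix $Q$ and sum this inequality over its dyadic subsquares. Their dilates have bounded overlap in each generation. Only the values of $f$ on a fixed larger dilate of $Q$ enter, and there $\int f^2\le C|Q|$. Moreover, $\sum_j\|s_j\xi\|^2|\hat\chi(s_j\xi)|^2\le C$ for every frequency $\xi$. Plancherel's theorem therefore gives a constant $\Gamma$ with

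$$\sum_{Q'\subseteq Q}\omega_{Q'}|Q'|\le\Gamma|Q|.\tag{13}$$

Let $T=\sum_Q\omega_Q\mathbf 1_Q$. The dyadic squares containing a given point are nested, so

$$T^k\le k!\sum_{Q_1\supseteq\dots\supseteq Q_k}\omega_{Q_1}\cdots\omega_{Q_k}\mathbf 1_{Q_k}.$$

Integrate over a dyadic square $Q$ of side $2^{-j_0}$, and apply (13) from the innermost sum outward. This gives $\int_QT^k\le k!\,\Gamma^k|Q|$, and hence $\int_Qe^{T/(2\Gamma)}\le2|Q|$. By Cauchy–Schwarz, $S^2\le NT$, so $Z\subset\{T>\mu^2N\}$. Since $Z$ is covered by a bounded number of such squares, Markov's inequality proves (12).

The final statement follows from the Borel–Cantelli lemma and (3), with $K$, $1/\kappa$ and $1/\lambda$ running through the integers. □

### 3.5. Finite sets of matches

Propositions 2(a) and 3 also hold for the empirical volume, provided the empirical probabilities $\hat p_\theta(r)$ are uniformly within $\lambda\delta/4$ of $p_\theta(r)$ at each resolution used.

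Indeed, regularity then gives $\hat r_{\min}(p)>r-\delta/2$. So a parameter $\theta+u$ outside the empirical set $\hat\Omega_\delta(p)$ satisfies $p_{\theta+u}(r+\delta/2)<p+\lambda\delta/4$. This yields (7) with steps $\pm\delta/2$ and right side $-\lambda\delta/4$, and Lemma 2 follows as before. For the standard groups, Vapnik–Chervonenkis bounds give this accuracy with high probability once the number of independent matches is a large multiple of $(\lambda\delta)^{-2}$.

The same applies to the count $\mathbf v_\delta(p)$ computed in [9], if its grid is $C\delta$-dense in $\Theta$. When $\mathbf v_\delta(p)\le K^\eta$, some grid point within $C'K\delta$ of $\theta(p)$ is not counted. It lies outside $\hat\Omega_\delta(p)$, and one such point is all that Lemma 2 needs.

## 4. Extremal Examples

In place of experiments, we give three constructions that test first the exponent, then the assumption on the density, and finally the choice of error. Coordinates are chosen for convenience, and the constants here are absolute.

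### 4.1. Euclidean motions - A spiral edge

**Proposition 4.** *Let the family be the rotations ($\eta=1$), or the Euclidean motions with translation in a sufficiently small fixed disc ($\eta=3$). There is a match distribution with bounded densities and $\Lambda<\infty$ such that*

$$V_\delta(p)\le C\delta^{3\eta/4}$$

*for all small $\delta$ and all $p$ in a nondegenerate interval of interior rates.*

*Proof.* Write $e(\phi)=(\cos\phi,\sin\phi)$, and let $R_\phi$ be the rotation by $\phi$. Describe a point $y$ outside the unit circle by its polar angle $\psi$ and by $\sigma=\sqrt{\|y\|^2-1}$. The area element is $\sigma\,d\sigma\,d\psi$. Let

$$E=\{1\le\sigma\le3/2,\ \ |\psi-\sigma|\le\arctan\sigma\}.$$

Its edge $\psi=\sigma-\arctan\sigma$ is an involute of the unit circle. Draw $\phi$ uniformly, set $x=e(\phi)$, and draw $y$ uniformly from $R_\phi E$. These densities are bounded and $\Lambda<\infty$.

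Let $t_{\theta,b}(x)=R_\theta x+b$, with $\theta\in[-\pi,\pi]$ and $\|b\|\le b_0$. Rotations are the case $b=0$. Put $\Phi_r(z)=|E\cap B(z,r)|/|E|$. After rotating each match by $-\phi$, we see that $p_{\theta,b}(r)$ is the mean of $\Phi_r(z)$ over the circle $\|z-e(\theta)\|=\|b\|$.

We will show that for $r\in[1.1,1.4]$,

$$p_{\theta,b}(r)\le p_{r,0}(r)-c\,\xi^{4/3},\qquad\text{where }\xi=|\theta-r|+\|b\|.\tag{14}$$

We compare $E$ with the disc on each circle $\sigma=\text{const}$. For $\zeta=\|z\|$ near 1, the disc $B(z,r)$ meets this circle in an arc centered at $\arg z$. Its half-angle $\alpha=\alpha(\sigma,r,\zeta)\in(0,\pi/2)$ is smooth and satisfies

$$\cos\alpha=\frac{1+\sigma^2+\zeta^2-r^2}{2\zeta\sqrt{1+\sigma^2}}.$$

Direct computation gives

$$\alpha(\sigma,\sigma,1)=\arctan\sigma,\qquad\partial_\zeta\alpha(r,r,1)=0,\qquad\partial_r\alpha(\sigma,r,1)=\Big(1-\frac{(r^2-\sigma^2)^2}{4r^2}\Big)^{-1/2}.\tag{15}$$

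In particular, $1\le\partial_r\alpha(\sigma,r,1)\le1+C(r-\sigma)^2$.

The lower bound says that, as $r$ grows, the arc cut out by $B(e(r),r)$ widens at least as fast as its center moves. These arcs are therefore nested, and at $r=\sigma$ the arc is exactly that of $E$. So the arc of $B(e(r),r)$ contains the arc of $E$ when $\sigma<r$, and is contained in it when $\sigma>r$.

For a general $z$, bound the overlap by the arc of $E$ when $\sigma<r$, and by the arc of the disc when $\sigma>r$. This gives

$$\Phi_r(z)\le H_r(\|z\|):=\frac2{|E|}\Big(\int_1^r\sigma\arctan\sigma\,d\sigma+\int_r^{3/2}\sigma\,\alpha(\sigma,r,\|z\|)\,d\sigma\Big),\tag{16}$$

with equality at $z=e(r)$. Thus $p_{r,0}(r)=H_r(1)$.

Next we estimate the loss in (16) when $\xi$ is small. On the averaging circle,

$$\arg z-r=(\theta-r)+\|b\|\sin\phi'+O(\|b\|^2),$$

with $\phi'$ uniform. Hence $|\arg z-r|\ge\xi/3$ on at least a third of that circle. Fix such a $z$. By (15), the lower endpoint of the disc's arc minus the lower endpoint of the arc of $E$ equals

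$$(\arg z-r)+O\big(|r-\sigma|^3+\|b\|\,|r-\sigma|+\|b\|^2\big).$$

For $|r-\sigma|\le c\xi^{1/3}$, the error term is at most $\xi/6$ in absolute value. If $\arg z>r$, the disc therefore misses an angle of at least $\xi/6$ of the arc of $E$, and we use this for $\sigma<r$. If $\arg z<r$, an angle of at least $\xi/6$ of the disc's arc lies outside $E$, and we use this for $\sigma>r$. In both cases, (16) improves by $c\xi^{4/3}$.

The function $z\mapsto H_r(\|z\|)$ is smooth, so its mean over the averaging circle is $H_r(1)+O(\|b\|^2)$. Consequently,

$$p_{\theta,b}(r)\le H_r(1)+C\|b\|^2-c\xi^{4/3},$$

which proves (14) for $\xi$ below some $\xi_0>0$.

If $b=0$ and $\theta\ne r$, then (16) is strict, because the two arcs at $\sigma=r$ have equal lengths and different centers. By compactness, the gap is uniform over $r$ and over $|\theta-r|\ge\xi_0/2$. It persists for $\|b\|\le b_0$ if $b_0\le\xi_0/2$ is small enough. This proves (14) on all of $\Theta$.

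It follows that $p_{\max}(r)=H_r(1)$ on $[1.1,1.4]$, with the interior optimum $(r,0)$. By (15), this function is strictly increasing. Let $p=p_{\max}(r)$ with $r\in[1.2,1.3]$, and apply (14) at radius $r+\delta$. Every $(\theta,b)\in\Omega_\delta(p)$ satisfies

$$c\big(|\theta-r-\delta|+\|b\|\big)^{4/3}\le p_{\max}(r+\delta)-p_{\max}(r)\le C\delta.$$

So $\Omega_\delta(p)$ lies in a ball of radius $C\delta^{3/4}$. □

### 4.2. 2D translation - Concentric rings

Fix $x=0$ and consider translations by $z$, with $\|z\|\le1/4$. For a compact set $W\subset[1,2]$, let $d(\rho)$ be the distance from $\rho$ to $W\cup[0,1/2]\cup[3,\infty)$. For $0<\beta\le1/4$, define the density

$$f(y)=\frac1{9\pi}\Big(1-\beta\,\frac{d'(\|y\|)}{\|y\|}\Big),\qquad\|y\|\le3.$$

For $r\le1/4$ we have $p_z(r)=r^2/9$. For $1/4<r\le5/2$, integrating along rays gives

$$9\pi\,p_z(r)=\pi r^2-\beta\int_0^{2\pi}d(\rho_z(\phi))\,d\phi,$$

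where $\rho_z(\phi)$ is the distance from the origin to $\partial B(z,r)$ in direction $\phi$. Thus each $r\in W$ gives a $1/9$-regular rate $p=r^2/9$, with optimum $z=0$.

For $r\ge1$, the function $\rho_z$ sweeps $[r-\|z\|,r+\|z\|]$ at speed at most $2\|z\|$. Apply this at radius $r+\delta$, for $r\in W$. Every $z\in\Omega_\delta(p)$ with $\|z\|\ge2\delta$ then satisfies

$$\beta\operatorname*{avg}_{[r-\|z\|/2,\ r+\|z\|/2]}d\ \le\ C\delta.\tag{17}$$

We use three choices of $W$.

**Equally spaced points** Take $m$ points and $\beta=1/(4m)$, so that $\Lambda\le C$. The average in (17) is at least $c\min(\|z\|,1/m)$. For $\delta\le c/m^2$, all $m$ rates are therefore $Cm$-dips. The linear dependence on $K$ in Proposition 2(a) cannot be improved.

**Alternating intervals** Divide $[1,2]$ into short intervals of length $\ell$, keep every other one, and take $\beta=1/4$. The average is at least $c\ell$ once $\|z\|\ge4\ell$. If $\delta$ is a small constant multiple of $\ell$, then $\Omega_\delta(p)\subset B(0,4\ell)$. So for every fine resolution there is a density, bounded by an absolute constant, whose $C$-dips have measure at least $c$. Proposition 3 has no analogue at a single resolution that is uniform over bounded densities.

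**Cantor sets** Take $\beta=1/4$. Construct a Cantor set in $[1,2]$ by removing middle fractions $\gamma\le1/3$, and stop when the intervals first have length at most $2^{-N}$. For $\|z\|>6\cdot2^{-N}$, the window in (17) contains a gap of length at least $\gamma\|z\|/6$. The average is then at least $c\gamma^2\|z\|$. All the corresponding rates are $C\gamma^{-2}$-dips at all $N$ resolutions. They have measure at least $c2^{-(1-D_\gamma)N}$, where $D_\gamma$ is the dimension of the limiting Cantor set, and $D_\gamma\to1$ as $\gamma\to0$. The decay in Proposition 3 is thus no faster than exponential, and $c_2$ must tend to zero as $K\to\infty$.

### 4.3. 2D translation - Square windows

Finally, replace the Euclidean error by the maximum norm. Fix $x=0$, allow translations in $[-1,2]^2$, and give $y$ the density $4(1-y_1)(1-y_2)$ on the unit square. This density is bounded and has bounded variation.

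A square window of side $2r<1$ with lower left corner $(u_1,u_2)$ has mass $q(u_1)q(u_2)$, where

$$q(u)=\int_{[u,u+2r]\cap[0,1]}2(1-v)\,dv.$$

The function $q$ has its unique maximum at $u=0$, with one-sided slopes $2(1-2r)$ and $-4r$. A displacement therefore loses mass linearly in every direction, while enlarging the window by $\delta$ gains only $O(\delta)$.

Hence *every* $p\in[1/4,3/4]$ is a $C$-dip at every fine resolution. These rates are interior, and they are uniformly regular since $p_{\max}(r)=(4r-4r^2)^2$. Propositions 1, 2(a) and 3 all fail. Keeping only one coordinate gives the same failure for scalar residuals. The curvature of the Euclidean disc is essential to our results.

## 5. Discussion and Future Work

We have shown that a clear minimum of the IRE curve carries information even when nothing is assumed about inliers and outliers. Under bounded variation, almost every interior rate stays a polynomial factor above the depth $\delta^\eta$. For merely bounded densities, the evidence lies in the persistence of a dip, which suggests running IRE at several resolutions. A persistent dip at a regular rate, under bounded variation, certifies an edge. It does not say which of several edges belongs to the intended model.

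Two questions remain open. First, the exponent $3/4$ is optimal over smooth families and for the two groups in Proposition 4. We have not shown that it is attained for translations, affinities or homographies, where a stronger bound may hold. Second, for merely bounded densities, Proposition 3 allows a typical rate to dip along a sparse sequence of resolutions. We do not know whether this can happen on a set of rates of positive measure. The factor $\tau^{-\epsilon}$ in (5) cannot be removed, so ruling it out would need a further idea.

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] A. S. Besicovitch and R. Rado. A plane set of measure zero containing circumferences of every radius. *J. London Math. Soc.*, 43:717–719, 1968.

[3] P. Berthet and J. H. J. Einmahl. Cube root weak convergence of empirical estimators of a density level set. arXiv:2006.02229, 2020. (Further reading on the regime of [7].)

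[4] J. Edstedt. Less biased noise scale estimation for threshold-robust RANSAC. arXiv:2503.13433, 2025.

[5] É. Ghys, S. Tabachnikov, and V. Timorin. Osculating curves: around the Tait–Kneser theorem. *Math. Intelligencer*, 35(1):61–66, 2013.

[6] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.*, 14:415–426, 1961.

[7] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18(1):191–219, 1990.

[8] J. R. Kinney. A thin set of circles. *Amer. Math. Monthly*, 75:1077–1081, 1968.

[9] R. Litman, S. Korman, A. Bronstein, and S. Avidan. GMD: Global model detection via inlier rate estimation. Published as "Inverting RANSAC: Global model detection via inlier rate estimation" in *CVPR*, 2015.

[10] L. Moisan and B. Stival. A probabilistic criterion to detect rigid point matches between two images and estimate the fundamental matrix. *Int. J. Computer Vision*, 57(3):201–218, 2004.

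[11] J. Pritts, F. Seegräber, and K. Köser. RANSAC scoring done right. arXiv:2606.27385, 2026.

[12] P. J. Rousseeuw. Least median of squares regression. *J. Amer. Statist. Assoc.*, 79:871–880, 1984.

[13] C. V. Stewart. MINPRAN: A new robust estimator for computer vision. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 17(10):925–938, 1995.

[14] T. Wolff. A Kakeya-type problem for circles. *Amer. J. Math.*, 119(5):985–1026, 1997.

[15] J. Zahl. $L^3$ estimates for an algebraic variable coefficient Wolff circular maximal function. arXiv:1012.0649, 2010.
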